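# MINIMAL DISPLACEMENT AND ANCHORED ITERATIONS IN CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $p$ be a self-mapping of a convex domain in a complex Banach space, nonexpansive for the Kobayashi pseudodistance. We prove that the minimal displacement of $p$ equals the escape rate of its orbits, and we give an iteration whose residuals converge to this number. A Wolff lemma with the best constant follows. For holomorphic $p$ with positive escape rate we solve Valiron's equation. For automorphisms of bounded convex domains, the same number is the infimum of the translation lengths of equivariant holomorphic strips.

**1. Anchored iterations.** Let $D$ be a convex domain, that is, a nonempty open convex set, in a complex Banach space $X$. Let $d$ be its Kobayashi pseudodistance and let $p\colon D\to D$ be nonexpansive for $d$, as every holomorphic self-mapping is. The *minimal displacement* and the *escape rate* (or divergence rate [4]) of $p$ are

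$$r(p):=\inf_x d\big(x,p(x)\big),\qquad c(p):=\lim_{n\to\infty} d\big(x,p^n(x)\big)/n .$$

The limit exists by subadditivity and does not depend on $x$. Moreover,

$$k\,c(p)\le d\big(x,p^k(x)\big)\le k\,d\big(x,p(x)\big)\qquad(k\ge1). \tag{1}$$

Thus $c(p)\le r(p)$. We shall prove that equality always holds, by means of the iteration

$$x_0:=u_0,\qquad x_{n+1}:=(1-t_n)\,p(x_n)+t_nu_{n+1}. \tag{2}$$

This is Halpern's process [13] with a moving *anchor* $u_n$. Our anchors will travel along long chords of an orbit of $p$.

For the distance given by a norm, the equality $r(p)=c(p)$ is due to Kohlberg and Neyman [15]. Borwein, Reich and Shafrir [7] showed that the Krasnoselski-Mann residuals converge to this number whenever the steps have divergent sum and stay away from 1. Their theorem also holds in the hyperbolic spaces of [19], and so covers holomorphic mappings of the Hilbert ball. Gaubert and Vigeral [12] obtained the equality, with a sharp Wolff lemma, in complete metrically star-shaped spaces.

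These results rest on a convexity inequality of Busemann type along geodesics. A convex domain need not be hyperbolic in the sense of [19], however its geodesics are chosen (Example 12(c)). For Gromov hyperbolic domains with approaching geodesics there is a separate theory [5]. For more general convex domains, invariant horoballs have been found under compactness assumptions [1], [9], but without the rate $c(p)$. Karlsson's theorem [14] gives that rate along a single orbit.

We assume no smoothness, strict convexity, compactness or reflexivity. The idea is to separate the two jobs that geodesic segments do in [7]. Chords are used only to make the anchors move slowly. The averaging is done along straight segments, which need only be controlled on $d$-bounded sets, uniformly in the position of the set. Section 2 contains the resulting analogues of Theorems 3 and 8 of [7]. In Section 3 we identify $r(p)$ as the threshold for two functional equations.

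It is convenient to isolate what is used. Call a pseudometric space $(M,d)$ an *averaging space* if there are mappings $W_t\colon M\times M\to M$ $(0\le t\le1)$, with $W_0(x,u)=x$ and $W_t(x,x)=x$, and a nondecreasing finite function $L(R)\ge1+R$, such that:

(A0) if $d(x,y)<\alpha$ and $N\ge1$, then $x$ is joined to $y$ by a chain of $N$ steps, each of length at most $\alpha/N$;

(A1) $d\big(W_t(x,u),W_t(y,v)\big)\le\max\{d(x,y),d(u,v)\}$;

(A2) if $d(x,u)\le R$, then $d\big(W_s(x,u),W_t(x,u)\big)\le L(R)|s-t|$;

(A3) if $d(x,u)\le R$ and $d(u,v)\le d(x,y)\le R$, then

$$d\big(W_t(x,u),W_t(y,v)\big)\le d(x,y)-\frac{t}{L(R)}\big(d(x,y)-d(u,v)\big).$$

Convex subsets of normed spaces and of hyperbolic spaces are examples, with $L(R)=1+R$. In an averaging space we read (2) as $x_{n+1}=W_{t_n}(p(x_n),u_{n+1})$.

Throughout, $z_n:=p^n(z_0)$ is an orbit, and we write

$$b:=d(z_0,z_1),\qquad R_n:=\max_{0\le j\le n}d(u_j,z_j),\qquad L_n:=L(2R_{n+1}+b),\qquad s_n:=d(x_n,x_{n+1}).$$

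LEMMA 1. *Let $p$ be a nonexpansive self-mapping of an averaging space. For any anchors and any $t_n\in[0,1]$:*

(a) $d(x_n,z_n)\le R_n$;

(b) $d\big(x_{n+1},p(x_n)\big)\le L_nt_n$;

(c) *if $n\ge1$ and $d(u_n,u_{n+1})\le a$, then*

$$(s_n-a)^+\le(1-t_n/L_n)(s_{n-1}-a)^++L_n|t_n-t_{n-1}|.$$

PROOF. (a) Since $z_{n+1}=W_{t_n}(z_{n+1},z_{n+1})$, (A1) gives

$$d(x_{n+1},z_{n+1})\le\max\{d(x_n,z_n),\,d(u_{n+1},z_{n+1})\},$$

and we use induction.

(b) By (a), $d(p(x_n),u_{n+1})\le2R_{n+1}$. Apply (A2) with $s=0$.

(c) Put $x':=W_{t_n}(p(x_{n-1}),u_n)$. By (A2), $d(x_n,x')\le L_n|t_n-t_{n-1}|$. Let $\delta:=d(p(x_{n-1}),p(x_n))$, so that $\delta\le s_{n-1}\le2R_n+b$. If $\delta\le a$, then $d(x',x_{n+1})\le a$ by (A1). If $\delta>a$, then (A3) gives $d(x',x_{n+1})-a\le(1-t_n/L_n)(\delta-a)$. In both cases (c) follows. ■

We return to convex domains. Let $\Delta$ be the unit disc and $\mathbb H$ the right half-plane. We normalize $d$ so that the distance in $\Delta$ from $0$ to $s\in[0,1)$ is $\omega(s):=\log\frac{1+s}{1-s}$. We use Lempert's theorem [17], [18], extended to convex domains of any dimension in [10], in the following two forms.

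(L1) *If $d(x,y)<\omega(s)$, there is a holomorphic $\varphi\colon\Delta\to D$ with $\varphi(0)=x$ and $\varphi(s)=y$.*

(L2) *$e^{d(x,y)}$ is the supremum of $\operatorname{Re}g(y)/\operatorname{Re}g(x)$ over all holomorphic $g\colon D\to\mathbb H$.*

For holomorphic $g\colon\Delta\to\mathbb H$, the Herglotz formula gives

$$\operatorname{Re}g(\zeta)\ge\frac{1-|\zeta|}{1+|\zeta|}\operatorname{Re}g(0),\qquad |g'(\zeta)|\le\frac{2\operatorname{Re}g(0)}{(1-|\zeta|)^2}. \tag{3}$$

With (L1) this yields, for holomorphic $g\colon D\to\mathbb H$,

$$\operatorname{Re}g(y)\le e^{d(x,y)}\operatorname{Re}g(x),\qquad |g(y)-g(x)|\le e^{d(x,y)}\operatorname{Re}g(x). \tag{4}$$

Let $\mathcal A$ be the set of continuous complex affine functions on $X$ that map $D$ into $\mathbb H$. By the Hahn-Banach theorem, $x\in D$ if and only if $\operatorname{Re}\ell(x)>0$ for every $\ell\in\mathcal A$. In $D$ we always take $W_t(x,u):=(1-t)x+tu$.

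LEMMA 2. *Let $x,u\in D$ and $K>0$. Suppose that $|\ell(x)-\ell(u)|\le K\min\{\operatorname{Re}\ell(x),\operatorname{Re}\ell(u)\}$ for all $\ell\in\mathcal A$. Then $d\big(W_s(x,u),W_t(x,u)\big)\le2K|s-t|$.*

PROOF. For each $w$ on the segment $[x,u]$, the mapping $\zeta\mapsto w+\zeta(u-x)/K$ takes $\Delta$ into $D$. So the distance in question is at most $\omega(K|s-t|)$ when $K|s-t|<1$. Subdivide the interval and use $\omega'(0)=2$. ■

Property (A1) is well known for convex domains [16]. Property (A3) is a uniform, two-variable relative of the contraction estimate of Earle and Hamilton [11].

PROPOSITION 3. *Every convex domain is an averaging space, with $L(R)=8e^{4R}$.*

PROOF. For (A0), take the disc in (L1) with $\omega(s)=\alpha$ and divide $[0,s]$ into $N$ parts of equal hyperbolic length. For (A1), take two discs as in (L1) with the same $s$ and form their convex combination. By (4), Lemma 2 applies with $K=e^R$ and gives (A2).

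In (A3) we may assume that $t>0$ and, by (A1), that $d(u,v)<d(x,y)$. Choose $s,\theta\in(0,1)$ with $d(x,y)<\omega(s)$ and $d(u,v)<\omega(\theta s)$. Take holomorphic $\varphi,\psi\colon\Delta\to D$ with

$$\varphi(0)=x,\quad\varphi(s)=y,\quad\psi(0)=u,\quad\psi(\theta s)=v,$$

and put $\chi(\zeta):=(1-t)\varphi(\zeta)+t\psi(\theta\zeta)$. Then $\chi(0)=W_t(x,u)$ and $\chi(s)=W_t(y,v)$.

Let $\ell\in\mathcal A$ and $g:=\ell\circ\chi$. By (4), $\operatorname{Re}g(0)\le e^R\operatorname{Re}\ell(u)$. Hence (3), applied to $\ell\circ\psi$, gives for all $\zeta\in\Delta$

$$\operatorname{Re}g(\zeta)\ge t\,\frac{1-\theta}{2}\operatorname{Re}\ell(u)\ge\eta\operatorname{Re}g(0),\qquad\eta:=\tfrac12t(1-\theta)e^{-R}.$$

This leaves room to perturb $\chi$. Set $\kappa:=\eta(1-s)^2/4\le1/8$, $s_1:=(1-\kappa)s$ and

$$\chi_1(\zeta):=\chi(\zeta)+\frac{\zeta}{s_1}\big(\chi(s)-\chi(s_1)\big).$$

By the second inequality in (3),

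$$\frac{|g(s)-g(s_1)|}{s_1}\le\frac{2\kappa\operatorname{Re}g(0)}{(1-\kappa)(1-s)^2}<\eta\operatorname{Re}g(0).$$

So $\operatorname{Re}(\ell\circ\chi_1)>0$ for every $\ell\in\mathcal A$, and $\chi_1$ maps $\Delta$ into $D$. Since $\chi_1(0)=\chi(0)$, $\chi_1(s_1)=\chi(s)$ and $\omega'\ge2$,

$$d\big(\chi(0),\chi(s)\big)\le\omega(s_1)\le\omega(s)-2\kappa s.$$

Finally, $\omega(s)-\omega(\theta s)\le2(1-\theta)s/(1-s)$ and $1-s\ge e^{-\omega(s)}$. Therefore

$$2\kappa s=\tfrac14te^{-R}(1-s)^2(1-\theta)s\ge\tfrac18te^{-R-3\omega(s)}\big(\omega(s)-\omega(\theta s)\big).$$

Let $\omega(s)\downarrow d(x,y)$ and $\omega(\theta s)\downarrow d(u,v)$ to obtain (A3). ■

**2. The main results.** We now choose the anchors. Fix a nondecreasing sequence of positive integers $N_i\to\infty$ such that

$$L(mN_i)=i^{o(1)}\quad\text{as }i\to\infty,\text{ for every }m>0. \tag{5}$$

Any sequence that grows slowly enough will do. In a convex domain, (5) says that $N_i=o(\log i)$, so $N_i:=\lceil\sqrt{\log(i+2)}\,\rceil$ serves for every $D$ and $p$.

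Put $n_0:=0$, $n_{i+1}:=n_i+N_i$ and $u_{n_i}:=z_{n_i}$. Since $d(z_{n_i},z_{n_{i+1}})\le d(z_0,z_{N_i})$, property (A0) lets us choose the remaining anchors so that

$$d(u_n,u_{n+1})\le\frac{d(z_0,z_{N_i})+1}{N_i}\qquad(n_i\le n<n_{i+1}). \tag{6}$$

We call any such $\{u_n\}$ a sequence of *chord anchors*.

THEOREM 4. *Let $p$ be a nonexpansive self-mapping of an averaging space, for instance a holomorphic self-mapping of a convex domain in a complex Banach space. Then*

$$r(p)=c(p).$$

*Moreover, let $\{x_n\}$ be given by (2), with any initial value, chord anchors, and $t_n=(n+1)^{-\beta}$ for some $\beta\in(0,1)$. Then for every $k\ge1$,*

$$\lim_{n\to\infty}d\big(x_n,p(x_n)\big)=\lim_{n\to\infty}\frac{d(x_n,x_{n+k})}{k}=\lim_{n\to\infty}\frac{d(x_0,x_n)}{n}=r(p).$$

PROOF. For $n_i\le j\le n_{i+1}$ we have

$$d(u_j,z_j)\le d(u_j,z_{n_i})+d(z_{n_i},z_j)\le2bN_i+1.$$

Every $j\le n+1$ lies in such a block with $i\le n$. Hence $R_{n+1}\le2bN_n+1$, and (5) gives $L_n=n^{o(1)}$. Writing $\delta_n:=t_n/L_n$, we conclude that

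$$L_nt_n\to0,\qquad\sum\delta_n=\infty,\qquad L_n|t_n-t_{n-1}|=o(\delta_n).$$

Fix $a>c(p)$ and $\varepsilon>0$. By (6), $d(u_n,u_{n+1})\le a$ for all large $n$. Lemma 1(c) then gives, for all large $n$,

$$(s_n-a-\varepsilon)^+\le(1-\delta_n)(s_{n-1}-a-\varepsilon)^+.$$

As $\sum\delta_n$ diverges, $\limsup s_n\le a+\varepsilon$. Thus $\limsup s_n\le c(p)$. By Lemma 1(b), $d(x_{n+1},p(x_n))\to0$, and so

$$c(p)\le r(p)\le\liminf d\big(x_n,p(x_n)\big)\le\limsup d\big(x_n,p(x_n)\big)\le c(p).$$

This proves the equality and identifies the first limit. Next,

$$d\big(x_{n+k},p^k(x_n)\big)\le\sum_{j=n}^{n+k-1}d\big(x_{j+1},p(x_j)\big)\to0,$$

so (1), with $x=x_n$, identifies the second. The third follows from $x_0=z_0$ and $d(x_n,z_n)\le R_n\le L_n=o(n)$. ■

COROLLARY 5. *Let $p$ and $q$ be nonexpansive self-mappings of an averaging space.*

(a) *$r(p)=0$ if and only if $d(x,p^n(x))=o(n)$ for some (each) $x$.*

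(b) *$r(p^k)=k\,r(p)$ for all $k\ge1$.*

(c) *If $p$ and $q$ commute, then $r(p\circ q)\le r(p)+r(q)$.*

PROOF. Each statement holds with $c$ in place of $r$. For (c), use $d(x,p^nq^n(x))\le d(x,p^n(x))+d(x,q^n(x))$. ■

Fix a base point $o$. A *metric functional* is a pointwise limit of a net of functions

$$h_w:=d(\cdot,w)-d(o,w).$$

In a convex domain its sublevel sets are convex, by (A1), and they play the part of horoballs. The next result is a Wolff lemma with the best constant. It extends the conclusion of [12] to our setting.

THEOREM 6. *Let $p$ be a nonexpansive self-mapping of an averaging space $M$. There is a metric functional $h$ such that*

$$h\big(p(x)\big)\le h(x)-r(p)\qquad\text{for every }x\in M, \tag{7}$$

*and no larger number can replace $r(p)$. If $r(p)>0$, or if $M$ is a bounded convex domain in $\mathbb C^m$ and $p$ has no fixed point, then $d(o,w)\to\infty$ along the net defining $h$.*

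PROOF. Write $r:=r(p)$. Let $F\subset M$ be finite and nonempty, and let $\delta>0$. Choose $y$ with $d(y,p(y))\le r+\delta$ and put $y_n:=p^n(y)$. For $x\in F$ the numbers

$$e_n(x):=r+\delta-d\big(p(x),y_{n+1}\big)+d\big(p(x),y_n\big)$$

are nonnegative. By Theorem 4, their arithmetic means converge to $r+\delta-c(p)=\delta$. Hence $\sum_{x\in F}e_n(x)\le2|F|\delta$ for some $n$. For $w:=y_n$ and all $x\in F$,

$$d\big(p(x),w\big)\le d\big(p(x),p(w)\big)-r+2|F|\delta\le d(x,w)-r+2|F|\delta.$$

So (7) can be satisfied by some $h_w$ on any finite set, to any accuracy. Since $|h_w(x)|\le d(o,x)$, Tychonoff's theorem provides $h$.

The constant is best possible because $h(x)-h(p(x))\le d(x,p(x))$. If $r>0$, then $h$ is unbounded below, whereas $h_w\ge-d(o,w)$. This forces $d(o,w)\to\infty$. In a bounded convex domain in $\mathbb C^m$, closed $d$-balls are compact. A bounded subnet would therefore give $h=h_w$ for some $w\in M$, and (7) at $x=w$ would give $p(w)=w$. ■

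Since $p$ need not be holomorphic, Theorem 4 also has a consequence in real spaces. Let $K$ be a nonempty open convex cone in a real Banach space $V$, with $K\ne V$. Thompson's pseudometric on $K$ is

$$\rho(x,y):=\sup_f\big|\log\big(f(x)/f(y)\big)\big|,$$

where $f$ runs over the continuous linear functionals that are positive on $K$.

COROLLARY 7. *Every $\rho$-nonexpansive $q\colon K\to K$ satisfies $r(q)=c(q)$, both numbers being computed with $\rho$.*

PROOF. Let $D:=K+iV$. By (4), $\rho(\operatorname{Re}z,\operatorname{Re}w)\le d(z,w)$. If $x,y\in K$ and $\delta>\rho(x,y)$, then $y-e^{-\delta}x$ and $e^\delta x-y$ lie in $K$. So

$$\zeta\mapsto\frac{\zeta\,(y-e^{-\delta}x)+\zeta^{-1}(e^\delta x-y)}{e^\delta-e^{-\delta}}$$

maps $\mathbb H$ into $D$, taking $1$ to $x$ and $e^\delta$ to $y$. Hence $d=\rho$ on $K$. The mapping $p:=q\circ\operatorname{Re}$ is thus nonexpansive on $D$, and $c(q)\le r(q)\le r(p)=c(p)=c(q)$. ■

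**3. Two functional equations.** In this section $p$ is holomorphic. Lempert's theorem computes $d$ both from mappings of $D$ into a half-plane and from mappings of a disc into $D$. We show that $r(p)$ has two such descriptions, in which the mappings are required to respect $p$.

The first concerns Valiron's equation [20]. It has been solved in the ball of $\mathbb C^m$ [8], [4], [3], in the polydisc [6], and, through canonical models, in strongly convex domains [2]. Our proof combines Theorem 6 with the classical resolvent argument for positive operators.

THEOREM 8. *Let $p$ be a holomorphic self-mapping of a convex domain $D$ in a complex Banach space, and let $a>0$. There is a holomorphic $\sigma\colon D\to\mathbb H$ with*

$$\sigma\circ p=e^a\sigma \tag{8}$$

*if and only if $a\le r(p)$.*

PROOF. If (8) holds, then (4) gives $d(x,p(x))\ge a$ for all $x$. For the converse it suffices to treat $a=r(p)$, since fractional powers of $\sigma$ then cover smaller $a$. Put $\lambda:=e^{r(p)}$.

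By (4) and Montel's theorem, the holomorphic functions $g\colon D\to\mathbb H$ with $g(o)=1$ form a convex set that is compact for pointwise convergence. So does the set $P$ of their real parts.

By (L2) and compactness, for each $w\in D$ there is $v_w\in P$ with $v_w(w)=e^{d(o,w)}$. Then (4) gives $v_w\ge e^{-h_w}$ on $D$. Passing to a subnet, we find $v\in P$ with $v\ge e^{-h}$, where $h$ is as in Theorem 6. In particular,

$$v\big(p^n(o)\big)\ge\lambda^n\qquad(n\ge0).$$

On the other hand, $v(p^n(x))\le e^{d(o,p^n(x))}=\lambda^{n+o(n)}$ for each $x$. So for $\mu>\lambda$ the series

$$V_\mu:=\sum_{n\ge0}\mu^{-n}\,v\circ p^n$$

converges pointwise, and $V_\mu/V_\mu(o)\in P$. We have $V_\mu\circ p=\mu(V_\mu-v)$, and $V_\mu(o)\to\infty$ as $\mu\downarrow\lambda$. Any cluster point $v^*=\operatorname{Re}g$ of $V_\mu/V_\mu(o)$ therefore satisfies $v^*\circ p=\lambda v^*$.

The holomorphic function $g\circ p-\lambda g$ has zero real part, so it is a constant $i\gamma$. Take $\sigma:=g+i\gamma/(\lambda-1)$. ■

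REMARK 9. Suppose that $r(p)>0$ and that $p$ belongs to a commuting family $\mathcal F$ of holomorphic self-mappings of $D$. Then the solution of (8) with $a=r(p)$ can be chosen so that $\sigma\circ q=\lambda_q\sigma$, with $\lambda_q>0$, for every $q\in\mathcal F$.

To see this, use Zorn's lemma to take a minimal nonempty compact convex subset $P_0$ of $\{v\in P:v\circ p=\lambda v\}$ that is invariant under all the mappings $v\mapsto v\circ q/v(q(o))$. For each $q$, the Schauder-Tychonoff theorem gives $\lambda_q>0$ for which $\{v\in P_0:v\circ q=\lambda_qv\}$ is nonempty. This set is compact, convex and invariant, so it is $P_0$. Constructing $\sigma$ from a member of $P_0$, we obtain $\sigma\circ q=\lambda_q\sigma+i\gamma_q$. Since $p$ and $q$ commute, $\lambda\gamma_q=\gamma_q$, and so $\gamma_q=0$.

For the second equation we use the strip $S:=\{|\operatorname{Im}\zeta|<\pi/2\}$. The function $\tanh(\zeta/2)$ maps it conformally onto $\Delta$, and its distance $d_S$ is the Euclidean one on the real axis. We need anchors that depend holomorphically on $\zeta\in S$. They are obtained by gluing infinitely many discs with meromorphic weights. For two discs this device goes back to Lempert [17].

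LEMMA 10. *Let $D$ be a bounded convex domain and let $0<\alpha<T$. Suppose that $w_j\in D$ and $d(w_j,w_{j+1})<\alpha$ for all $j\in\mathbb Z$. Then there is a holomorphic $\Gamma\colon S\to D$ with $\sup_jd\big(\Gamma(jT),w_j\big)<\infty$.*

PROOF. Put $\theta:=\alpha/T$. By (L1) there are holomorphic $\varphi_j\colon S\to D$ with $\varphi_j(0)=w_j$ and $\varphi_j(\alpha)=w_{j+1}$. The mappings $\phi_j(\zeta):=\varphi_j(\theta(\zeta-jT))$ are holomorphic on a neighbourhood of $\overline S$, and

$$\phi_{j-1}(jT)=\phi_j(jT)=w_j.$$

Define

$$\Lambda(\zeta):=\frac1{1-e^{-2\zeta}},\qquad m_j(\zeta):=\Lambda(\zeta-jT)-\Lambda\big(\zeta-(j+1)T\big),\qquad\Gamma:=\sum_{j\in\mathbb Z}m_j\phi_j.$$

Below, $C_1,C_2,\dots$ are constants, at least 1, that depend only on $\alpha$ and $T$.

The only pole of $\Lambda$ in $\overline S$ is a simple one at $0$, and $1-\Lambda(\zeta)=\Lambda(-\zeta)$. If $\zeta\in\overline S$ is at Euclidean distance at least $\min\{1,T/2\}$ from $T\mathbb Z$, it follows that

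$$|m_j(\zeta)|\le C_1e^{-2|\operatorname{Re}\zeta-jT|},\qquad\sum_jm_j(\zeta)=1. \tag{9}$$

As $D$ is bounded, the series for $\Gamma$ converges locally uniformly on $\overline S\setminus T\mathbb Z$. The two poles at $jT$ cancel. By (9) and the maximum principle near these points, $\Gamma$ is bounded and continuous on $\overline S$, and it is holomorphic in $S$.

On $\partial S$ we have $\Lambda(\zeta)=1/(1+e^{-2\operatorname{Re}\zeta})$, so every $m_j$ is positive there. For $\ell\in\mathcal A$ we have $\ell\circ\Gamma=\sum m_j\,\ell\circ\phi_j$. Thus $\operatorname{Re}(\ell\circ\Gamma)$ is a bounded harmonic function with positive boundary values. It is therefore positive, and $\Gamma(S)\subset D$.

Fix $j$ and $\ell$, and put $\xi:=(j+\frac12)T$ and $A:=\operatorname{Re}\ell(w_j)$. On the boundary segment $[jT,(j+1)T]+i\pi/2$ we have $m_j\ge1/C_2$ and, because $\theta<1$, also $d(\phi_j(\zeta),w_j)\le C_2$. The harmonic measure of this segment at $\xi$ is positive and independent of $j$. With (4), this gives

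$$\operatorname{Re}\ell\big(\Gamma(\xi)\big)\ge A/C_3.$$

In the other direction, for every $k\in\mathbb Z$,

$$d\big(\phi_k(\xi),w_j\big)\le\theta|\xi-kT|+d(w_k,w_j)\le2\alpha|k-j|+\alpha.$$

Hence, by (4) and (9),

$$\big|\ell(\Gamma(\xi))-\ell(w_j)\big|\le C_4A\sum_ke^{-2(T-\alpha)|k-j|}\le C_5A.$$

Lemma 2 now yields $d(\Gamma(\xi),w_j)\le2C_3C_5$. Finally, $d(\Gamma(jT),\Gamma(\xi))\le T/2$. ■

THEOREM 11. *Let $p$ be a holomorphic self-mapping of a bounded convex domain $D$ in a complex Banach space, and let $a\ge0$.*

(a) *The inequality $a\ge r(p)$ holds if and only if, for every compact $E\subset S$ and every $\varepsilon>0$, there is a holomorphic $\psi\colon S\to D$ with*

$$d\big(p(\psi(\zeta)),\psi(\zeta+a)\big)\le\varepsilon\qquad(\zeta\in E).$$

(b) *If $p$ is an automorphism and $a>r(p)$, there is a holomorphic $\phi\colon S\to D$ with*

$$p\big(\phi(\zeta)\big)=\phi(\zeta+a)\qquad(\zeta\in S). \tag{10}$$

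PROOF. (a) Taking $\zeta=0$ in the stated condition gives $r(p)\le a+\varepsilon$. For the converse it suffices to treat $a>r(p)$, since $d_S(\zeta+a,\zeta+r(p))\to0$ uniformly on $E$ as $a\downarrow r(p)$.

Choose $N$ with $d(z_0,z_N)<Na$. Apply Lemma 10 with $T:=Na$, taking $w_j:=z_{jN}$ for $j\ge0$ and $w_j:=z_0$ for $j<0$. The sequences $\Gamma(na)$ and $z_n$ have bounded steps, and real translations are isometries of $S$. So there is $R$ such that

$$d\big(\Gamma(\zeta+na),z_n\big)\le R\qquad(\zeta\in E,\ n\ge0).$$

Run (2) with a constant $t\in(0,1)$ and these anchors:

$$\psi_0:=\Gamma,\qquad\psi_{n+1}(\zeta):=(1-t)\,p\big(\psi_n(\zeta)\big)+t\,\Gamma\big(\zeta+(n+1)a\big).$$

Each $\psi_n\colon S\to D$ is holomorphic. Let $\zeta\in E$ and $L_*:=L(2R+b)$. Lemma 1 gives

$$d\big(\psi_n(\zeta),z_n\big)\le R,\qquad d\big(\psi_{n+1}(\zeta),p(\psi_n(\zeta))\big)\le L_*t. \tag{11}$$

Applied to the orbit $\{z_{n+1}\}$, it also gives $d(\psi_n(\zeta+a),z_{n+1})\le R$.

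The sequences $\psi_{n+1}(\zeta)$ and $\psi_n(\zeta+a)$ obey the same recursion with the same anchors. By (A3) with $u=v$, their distance is at most $2R(1-t/L_*)^n$. Thus

$$d\big(p(\psi_n(\zeta)),\psi_n(\zeta+a)\big)\le L_*t+2R(1-t/L_*)^n. \tag{12}$$

Take $t$ small and then $n$ large.

(b) It suffices to solve (10) on $\{|\operatorname{Im}\zeta|<\gamma\}$, for every $a>r(p)$ and every $\gamma\in(0,\pi/2)$. Indeed, if $r(p)<a'<a$ and $\phi$ is a solution for $a'$ with $\gamma=\pi a'/(2a)$, then $\phi(a'\zeta/a)$ is a solution for $a$ on $S$. Put

$$Q:=\{-a/3<\operatorname{Re}\zeta<4a/3,\ |\operatorname{Im}\zeta|<\gamma\},\qquad Q_0:=Q\cap(Q-a).$$

We need only find a holomorphic $\phi\colon Q\to D$ that satisfies (10) on $Q_0$. The formula $\phi(\zeta+na):=p^n(\phi(\zeta))$, $n\in\mathbb Z$, then extends it consistently, since only consecutive translates of $Q$ meet. We obtain $\phi$ by correcting an approximate solution.

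Let $D_\eta$ be the convex set of points at norm distance at least $\eta$ from $X\setminus D$. By the first inequality in (4), applied to $\ell\in\mathcal A$, every $d$-bounded set lies in some $D_\eta$ with $\eta>0$. By (L1) and the Schwarz lemma, $\|x-y\|\le d(x,y)\operatorname{diam}D$.

Use the construction in (a) with $E=\overline Q$, and put $\Psi:=p^{-n}\circ\psi_n$. As $p$ is an isometry, (11) gives $\eta>0$, *independent of $t$ and $n$*, such that $\Psi(Q)$ and $p(\Psi(Q))$ lie in $D_{2\eta}$. By (12) we can make $\sup_{Q_0}\|p\circ\Psi-\Psi(\cdot+a)\|$ as small as we please. By Cauchy's estimate, $p$ and $p^{-1}$ have a Lipschitz constant $K\ge1$ on $D_\eta$ for the norm.

Let $Y$ be the Banach space of bounded holomorphic mappings $Q_0\to X$. We claim that each $e\in Y$ can be written, linearly in $e$, as $e=e_++e_-$ on $Q_0$, where $e_+$ is holomorphic on $Q$, $e_-$ is holomorphic on $Q-a$, and

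$$\sup\|e_\pm\|\le C\|e\|,\qquad\sup_{Q_0\pm a}\|e_\pm\|\le\frac{\|e\|}{8K}, \tag{13}$$

with $C$ depending only on $Q$ and $K$.

The first bound alone is the additive Cartan lemma. To prove it, take a smooth function $\chi$ of $\operatorname{Re}\zeta$, equal to $0$ to the left of $-a/6$ and to $1$ to the right of $a/6$. Let $v$ be the Cauchy transform of $e\,\bar\partial\chi$ over $Q_0$, and put $e_+:=(1-\chi)e+v$ and $e_-:=\chi e-v$. To obtain the second bound as well, use Runge's theorem to find a polynomial $g$ with $|g-1|\le1/2$ on $\overline{Q}_0$ and $|g|$ sufficiently small on $\overline{Q}_0\pm a$. Split $e/g$ as above and multiply both parts by $g$. This proves the claim.

Put $\delta:=\eta/(2KC)$, and only now fix $\Psi$, so that $\|p\circ\Psi-\Psi(\cdot+a)\|\le\delta/4$ on $Q_0$. For $\|e\|<\delta$ and $\zeta\in Q$ define

$$y_e(\zeta):=p^{-1}\big(p(\Psi(\zeta))-e_+(\zeta)\big),\qquad\phi_e(\zeta):=y_e(\zeta)+e_-(\zeta-a).$$

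The argument of $p^{-1}$ lies in $D_\eta$. So do $y_e(\zeta)$ and $\phi_e(\zeta)$, which are within $\eta/2$ and $\eta$ of $\Psi(\zeta)$ respectively. For $\zeta\in Q_0$, (13) gives

$$\|\phi_e(\zeta+a)-\Psi(\zeta+a)-e_-(\zeta)\|\le K\|e_+(\zeta+a)\|\le\delta/8,$$

$$\|p(\phi_e(\zeta))-p(\Psi(\zeta))+e_+(\zeta)\|\le K\|e_-(\zeta-a)\|\le\delta/8.$$

Consequently

$$G(e):=e-\phi_e(\cdot+a)+p\circ\phi_e$$

has norm at most $\delta/2$ in $Y$. The mapping $G$ is bounded and each $e\mapsto G(e)(\zeta)$ is holomorphic, so $G$ is holomorphic. By the Earle-Hamilton theorem [11], a holomorphic mapping of an open ball into a smaller concentric ball has a fixed point. At a fixed point $e$ of $G$, the mapping $\phi_e$ satisfies (10) on $Q_0$. ■

For an automorphism of a bounded convex domain and any $a>0$, at least one of (8) and (10) is therefore solvable. Both can be solvable only when $a=r(p)$.

EXAMPLE 12. (a) Convexity cannot simply be omitted from Theorem 4. On the annulus $\{1/2<|z|<2\}$ let $p(z):=-z$. Then $c(p)=0$, while $r(p)$ is half the length of the simple closed geodesic.

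(b) The Krasnoselski-Mann iteration along straight segments cannot replace (2). On $\mathbb H$ let $p(z):=z+i$. The displacement $d(z,z+i)$ is positive, depends only on $\operatorname{Re}z$, and tends to $0$ as $\operatorname{Re}z\to\infty$. So $r(p)=0$. But $x_{n+1}=(1-t_n)x_n+t_np(x_n)$ preserves the real part, and its residuals are constant.

(c) We exhibit a convex domain in $\mathbb C^3$ that is not hyperbolic in the sense of [19] for any choice of geodesics. Let $K\subset\mathbb R^3$ be the cone on which the six functionals $y_0+\alpha y_1+\beta y_2$ are positive, where $(\alpha,\beta)$ runs through

$$(1,0),\quad(1,1),\quad(0,1),\quad(-1,-\tfrac12),\quad(-1,-1),\quad(-\tfrac12,-1).$$

Let $D:=K+i\mathbb R^3$. By the proof of Corollary 7, $d=\rho$ on $K$, and $\rho$ can be computed from these six functionals. Put

$$x:=(1,0,0),\qquad y(\tau):=(\cosh\tau,\sinh\tau,0),\qquad z(\tau):=(\cosh\tau,0,\sinh\tau).$$

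For $0<\tanh\tau\le1/2$ we find

$$d\big(x,y(\tau)\big)=d\big(x,z(\tau)\big)=\tau,\qquad d\big(y(\tau),z(\tau)\big)=\tau-\log\cosh\tau.$$

Let $m\in D$ be any metric midpoint of $x$ and $y(\tau)$. By (4), the four functionals with $\alpha=\pm1$ take the values $e^{\pm\tau/2}$ at $\operatorname{Re}m$. They span the dual of $\mathbb R^3$, so $\operatorname{Re}m=y(\tau/2)$. Likewise, any midpoint $m'$ of $x$ and $z(\tau)$ has real part $z(\tau/2)$. Since $\tau-\log\cosh\tau$ is strictly concave and vanishes at $0$,

$$d(m,m')\ge d\big(y(\tau/2),z(\tau/2)\big)>\tfrac12\,d\big(y(\tau),z(\tau)\big).$$

In a hyperbolic space, $d(m,m')$ would be at most the right-hand side.

(d) The inequality $a>r(p)$ in Theorem 11(b) must be strict, even when $r(p)>0$. Let $D$ consist of the complex $2\times2$ matrices $Z$ for which $Z+Z^*$ is positive definite. The Cayley transform identifies $D$ with the open unit ball of the operator norm. For $\lambda>1$ put

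$$p(Z):=\lambda JZJ^*,\qquad J:=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

For positive definite $B\ne I$, the mapping $\zeta\mapsto\exp(\zeta\log B/\|\log B\|)$ takes $S$ into $D$, so $d(I,B)\le\|\log B\|$. Combining this with (4) for $g(Z)=Z_{11}$, we get

$$n\log\lambda+\log(1+n^2)\le d\big(I,p^n(I)\big)\le n\log\lambda+\log(2+n^2).$$

Hence $r(p)=c(p)=\log\lambda$. A point with displacement $\log\lambda$ would force $d(I,p^n(I))\le n\log\lambda+O(1)$. So the infimum $r(p)$ is not attained, and (10) has no solution with $a=r(p)$. ■

REFERENCES

1. M. Abate and J. Raissy, *Wolff-Denjoy theorems in nonsmooth convex domains*, Ann. Mat. Pura Appl. **193**(2014), 1503–1518.
2. A. Altavilla, L. Arosio and L. Guerini, *Canonical models on strongly convex domains via the squeezing function*, J. Geom. Anal. **31**(2021), 4661–4702.
3. L. Arosio, *Canonical models for the forward and backward iteration of holomorphic maps*, J. Geom. Anal. **27**(2017), 1178–1210.
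4. L. Arosio and F. Bracci, *Canonical models for holomorphic iteration*, Trans. Amer. Math. Soc. **368**(2016), 3305–3339.
5. L. Arosio, M. Fiacchi, S. Gontard and L. Guerini, *The horofunction boundary of a Gromov hyperbolic space*, Math. Ann. **388**(2024), 1163–1204.
6. L. Arosio and P. Gumenyuk, *Valiron and Abel equations for holomorphic self-maps of the polydisc*, Internat. J. Math. **27**(2016), 1650034.
7. J. Borwein, S. Reich and I. Shafrir, *Krasnoselski-Mann iterations in normed spaces*, Canad. Math. Bull. **35**(1992), 21–28.
8. F. Bracci, G. Gentili and P. Poggi-Corradini, *Valiron's construction in higher dimension*, Rev. Mat. Iberoam. **26**(2010), 57–76.
9. M. Budzyńska, T. Kuczumow and S. Reich, *Theorems of Denjoy-Wolff type*, Ann. Mat. Pura Appl. **192**(2013), 621–648.
10. S. Dineen, R. M. Timoney and J.-P. Vigué, *Pseudodistances invariantes sur les domaines d'un espace localement convexe*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **12**(1985), 515–529.
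11. C. J. Earle and R. S. Hamilton, *A fixed point theorem for holomorphic mappings*, Proc. Sympos. Pure Math. **16**(1970), 61–65.
12. S. Gaubert and G. Vigeral, *A maximin characterisation of the escape rate of non-expansive mappings in metrically convex spaces*, Math. Proc. Cambridge Philos. Soc. **152**(2012), 341–363.
13. B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73**(1967), 957–961.
14. A. Karlsson, *Non-expanding maps and Busemann functions*, Ergodic Theory Dynam. Systems **21**(2001), 1447–1457.
15. E. Kohlberg and A. Neyman, *Asymptotic behavior of nonexpansive mappings in normed linear spaces*, Israel J. Math. **38**(1981), 269–275.
16. T. Kuczumow, S. Reich and D. Shoikhet, *Fixed points of holomorphic mappings: a metric approach*, Handbook of Metric Fixed Point Theory, Kluwer, Dordrecht, (2001), 437–515.
17. L. Lempert, *La métrique de Kobayashi et la représentation des domaines sur la boule*, Bull. Soc. Math. France **109**(1981), 427–474.
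18. L. Lempert, *Holomorphic retracts and intrinsic metrics in convex domains*, Anal. Math. **8**(1982), 257–261.
19. S. Reich and I. Shafrir, *Nonexpansive iterations in hyperbolic spaces*, Nonlinear Anal. **15**(1990), 537–558.
20. G. Valiron, *Sur l'itération des fonctions holomorphes dans un demi-plan*, Bull. Sci. Math. **55**(1931), 105–128.
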